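\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{Efficient Meta-Mediation Analysis With Nonmonotone Missing Mediator and Outcome Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
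Natural indirect effects from several studies can be transported to a target population when mediators and outcomes are missing at random. The available estimators discard the outcome of every participant whose mediator is missing. We show that their asymptotic variance can exceed the efficiency bound under the same missingness assumption by an arbitrarily large factor. We derive this bound for general mediators and outcomes, whether or not the missingness mechanism is identified. We then construct an augmented estimator. Under the conditions of the existing theory, its confidence interval is asymptotically valid and is never longer than the existing one. When two further nuisance functions belong to classes of moderate entropy, it attains the bound while keeping uniform coverage, although one of these functions solves a possibly ill-posed inverse problem. Without such structure, a product-rate condition is necessary and sufficient for attaining the bound in the minimax sense. Two examples give the gain in closed form.
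\end{abstract}

\noindent\textbf{Keywords:} Mediation Analysis, Meta-analysis, Nonmonotone Missing Data, Semiparametric Efficiency, Inverse Problems.

\section{Introduction}

The natural indirect effect measures the part of a treatment effect that passes through a mediator \cite{RG,Pearl}. For a single study with complete data, its efficiency bound and multiply robust estimators are well understood \cite{TS,QZ}. Beclin, Courr\`eges-Vartanian, Lefebvre and Vo \cite{source} recently extended this theory to meta-analysis. They combine the outcome model of one study with the mediator model of another and standardize to a target population, allowing for missing mediators and outcomes. Their main result gives an influence function and conditions under which One-Step (OS) and targeted maximum likelihood (TMLE) estimators are asymptotically normal, with variance equal to the nonparametric efficiency bound.

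These estimators use an outcome only when the mediator is also recorded. Missingness, however, is often nonmonotone: a participant may skip the intermediate visit and return for the final one. The missingness assumption of \cite{source} permits this pattern, and it then restricts the law of the observed data, so the nonparametric bound need not be the relevant one. Given covariates, the assumption is the block-conditional missing at random model of Zhou, Little and Kalbfleisch \cite{ZLK}. Those authors asked how much information is lost by dropping such outcomes, and studied the question in parametric bivariate models.

Recovering this information is difficult because the probability of recording the outcome may depend on the missing mediator. That probability solves an integral equation which can be ill-posed or have many solutions. Uniqueness of the solution is in general untestable \cite{CSS}, so a gain in precision should not make the validity of the analysis depend on it.

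In this paper, we strengthen the main result of \cite{source} in three ways. Theorem~\ref{thm:eif} gives the efficiency bound under their missingness assumption. The bound is strictly smaller than their variance in many common settings, including a categorical mediator that shifts the mean of a normal or Poisson outcome. Theorem~\ref{thm:est} gives an estimator whose interval is valid under their conditions and never longer than theirs, and which attains the new bound under additional smoothness. Theorem~\ref{thm:rate} determines how accurately the nuisance functions must be known when no smoothness is assumed. Proofs are in the Appendix.

\section{Efficiency bound for transported indirect effects}

Studies $S=1,\ldots,K$ measure covariates $\bC$, a binary treatment $A$, a mediator $M$ and a real outcome $Y$. Studies $S=K+1,\ldots,K'$ do not measure $Y$, and only $\bC$ is available in the target population $S=0$. Both $\bC$ and $M$ may be arbitrary random vectors. Write $X=(A,\bC,S)$. The indicators $R$ and $\tilde R$ equal one when $M$ and $Y$, respectively, are missing. By convention, $\tilde R=1$ if $S>K$, and $A=0$, $R=\tilde R=1$ if $S=0$. We keep the missingness assumption of \cite{source}.

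\begin{assumption}[Missing At Random]\label{a:mar}
$R\perp(M,Y)\mid X$ and $\tilde R\perp Y\mid M,X,R$.
\end{assumption}

We observe $n$ independent copies of $O=(X,R,\tilde R,(1-R)M,(1-\tilde R)Y)$, with law $P$. Complete records and outcome-only records are indicated by
\[
D=(1-R)(1-\tilde R),\qquad Z=R(1-\tilde R).
\]
Let $B=(X,R,(1-R)M,D)$. We write $P\xi=\int\xi\,dP$, $\|\cdot\|$ for the $L_2(P)$ norm, $\PP_n$ for the empirical law and $\G_n=\sqrt n(\PP_n-P)$.

\subsection{Pre-existing methods}

Let $f(dm\mid x)$ be the law of $M$ given $X=x$ and $R=0$. Let $g(dy\mid m,x)$ be the law of $Y$ given $M=m$, $X=x$ and $D=1$, with mean $Q(m,x)$, and put $Q_k^a(m,c)=Q(m,a,c,k)$. Under the causal assumptions of \cite{source}, the transported counterfactual mean is
\begin{equation}\label{eq:theta}
\theta_{k,p}^{a,a^*}=\E\{b(\bC)\mid S=0\},\qquad b(c)=\int Q_k^a(m,c)\,f(dm\mid a^*,c,p).
\end{equation}
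The transported indirect effect is $\zeta_{k,p}=\theta_{k,p}^{a,a}-\theta_{k,p}^{a,a^*}$. With $P_0=\PP(S=0)>0$, the influence function obtained in \cite{source} is
\begin{align}
\varphi_{k,p}^{a,a^*}={}&\frac{\Omega\,I(A=a,S=k)D}{P_0}(Y-Q_k^a)+\frac{W\,I(A=a^*,S=p,R=0)}{P_0}(Q_k^a-b)\notag\\
&+\frac{I(S=0)}{P_0}\bigl(b-\theta_{k,p}^{a,a^*}\bigr).\label{eq:old}
\end{align}
Here $\Omega/P_0$ is the density of $\PP(dc\mid S=0)f(dm\mid a^*,c,p)$ with respect to $\PP(dc,dm,A=a,S=k,D=1)$. Likewise, $W/P_0$ is the density of $\PP(dc\mid S=0)$ with respect to $\PP(dc,A=a^*,S=p,R=0)$. In \cite{source} the first indicator is written with $\tilde R=0$; it multiplies a function of $M$, so it also requires $R=0$.

Our target $\psi$ is any fixed linear combination of the parameters \eqref{eq:theta}, such as $\zeta_{k,p}$ or a meta-analytic summary with prespecified weights. The same combination of \eqref{eq:old} has the form
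\begin{equation}\label{eq:phi}
\varphi=D\kappa(M,X)(Y-Q)+\varphi_0(B),\qquad Z\varphi=0.
\end{equation}
The OS and TMLE estimators have asymptotic variance $\sigma^2=P\varphi^2$.

Three other lines of work are close to ours. First, efficient estimators for nonmonotone patterns are available when missingness depends on fully observed variables \cite{CG}, which is more restrictive than Assumption~\ref{a:mar}. Second, the restriction \eqref{eq:moment} below has the form found in shadow-variable and label-shift models \cite{DH,LMZ}. There the estimand is a functional of its solution, whereas $\psi$ is identified without it. Third, Chen and Santos \cite{CS} showed that such restrictions allow efficiency gains when the adjoint operator has a null space. Efficiency bounds for conditional moment models are given in \cite{AC} and applied to causal models in \cite{CX}. When the solution is unique, our tangent space calculation follows this idea. Inference without uniqueness was developed by Bennett et al.\ \cite{Ben}, under a source condition on the Riesz representer of the estimand. We impose no source condition.

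\subsection{Introducing a moment restriction}

Put $\rho(x)=\PP(R=0\mid x)$ and $\tilde\rho_r(m,x)=\PP(\tilde R=0\mid m,x,R=r)$.

\begin{assumption}[Positivity]\label{a:pos}
The weights $\Omega$ and $W$ are bounded and $P(DY^2)<\infty$. In studies $1,\ldots,K$, the probabilities $\rho,\tilde\rho_0,\tilde\rho_1$ are bounded away from zero and one.
\end{assumption}

Under Assumption~\ref{a:mar}, $\E(Z\mid Y,M,X)=(1-\rho)\tilde\rho_1$ and $\E(D\mid Y,M,X)=\rho\tilde\rho_0$. Hence the \emph{pattern odds}
\[
w(m,x)=\frac{\{1-\rho(x)\}\,\tilde\rho_1(m,x)}{\rho(x)\,\tilde\rho_0(m,x)}
\]
satisfy
\begin{equation}\label{eq:moment}
P\{(Z-Dw)\,u(Y,X)\}=0\quad\text{for all bounded }u.
\end{equation}
The identity extends to all $u$ with $P(D|u|)<\infty$. Throughout, $u$ denotes a function of $(Y,X)$, and $v,h$ denote functions of $(M,X)$, all defined on studies $1,\ldots,K$. A function of $(Y,M,X)$ is \emph{centred} if its integral against $g(dy\mid M,X)$ is almost surely zero.

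Let $\cW$ be a convex class of functions with values in $[0,\bar w]$, closed for the norm $\|Dv\|$. Let $\cP(\cW)$ contain the observed-data laws generated under Assumptions~\ref{a:mar} and~\ref{a:pos} with pattern odds in $\cW$. The \emph{unrestricted model} takes for $\cW$ all measurable functions with values in $[0,\bar w]$, for any $\bar w>\sup w$. It adds no smoothness to the model of \cite{source}.

We call $w\in\cW$ \emph{interior} if the functions $h$ with $w\pm th\in\cW$ for some $t>0$ are dense for the norm $\|Dh\|$. This holds in the unrestricted model. It also holds if $\cW$ is further restricted to a H\"older ball whose radius exceeds the norm of $w$. Finally, $\cW_P$ is the set of solutions of \eqref{eq:moment} in $\cW$, and $w$ is \emph{identified} if $\cW_P=\{w\}$ up to null sets.

\subsection{The efficient influence function}

Define the closed linear space
\begin{equation}\label{eq:N}
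\cN=\bigl\{u:\ \|Du\|<\infty,\ u\text{ is centred},\ D(v-w)u=0\text{ a.s.\ for all }v\in\cW_P\bigr\}.
\end{equation}
A \emph{path} with score $\ell$ is a family $P_t\in\cP(\cW)$ with $dP_t/dP=1+t\ell_t$, where the $\ell_t$ are uniformly bounded and $\|\ell_t-\ell\|\to0$ as $t\downarrow0$. Regularity of estimators refers to these paths.

\begin{theorem}\label{thm:eif}
Suppose that Assumptions~\ref{a:mar} and~\ref{a:pos} hold and that $w$ is interior.
\begin{enumerate}
\item[(a)] The mean-zero elements of $L_2(P)$ orthogonal to all scores are exactly the functions $(Z-Dw)u$ with $u\in\cN$.
\item[(b)] The efficient influence function of $\psi$ in $\cP(\cW)$ is $\varphi_*=\varphi+(Z-Dw)u_*$, where
\begin{equation}\label{eq:ustar}
u_*=\mathop{\rm argmin}_{u\in\cN}\ P\Bigl[Dw(1+w)\Bigl\{u-\frac{\kappa(Y-Q)}{1+w}\Bigr\}^2\Bigr].
\end{equation}
The efficiency bound is $\sigma_*^2=\sigma^2-P\{Dw(1+w)u_*^2\}$.
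\end{enumerate}
\end{theorem}

\begin{remark}
If $w$ is identified in the unrestricted model, the last condition in \eqref{eq:N} is void, and the bound is the same for every class to which $w$ is interior. Otherwise, different solutions of \eqref{eq:moment} generate different scores at the same law $P$. A regular estimator must account for all of them. This forces the product $(v-w)u$ to vanish almost surely, which is much stronger than having mean zero.
\end{remark}

For a categorical mediator, the projection is explicit. Let $M\in\{1,\ldots,L\}$ and $d_m=\PP(D=1,M=m\mid x)>0$ in studies $1,\ldots,K$. Suppose that $g(\cdot\mid m,x)$ has a positive density $g_m$ with respect to a measure $\nu$. Suppressing $x$ and writing $m$ as a subscript, put $\bm g=(g_1,\ldots,g_L)^\top$ and
\begin{gather*}
q(y)=\sum_m d_mw_m(1+w_m)g_m(y),\qquad \chi(y)=\sum_m d_mw_m\kappa_m(y-Q_m)g_m(y),\\
\Gamma=\int\frac{\bm g\bm g^\top}{q}\,d\nu,\qquad \bm z=\int\frac{\bm g\chi}{q}\,d\nu.
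\end{gather*}

\begin{corollary}\label{cor:finite}
In the unrestricted model, $u_*=(\chi-\bm g^\top\Gamma^{-1}\bm z)/q$ where $\Gamma$ is invertible, and $u_*=0$ elsewhere. Moreover, $\sigma_*^2<\sigma^2$ if and only if $g_1,\ldots,g_L,\chi$ are linearly independent on a set of $x$ of positive probability. In particular:
\begin{enumerate}
\item[(a)] $\sigma_*^2=\sigma^2$ if $Y$ takes at most $L$ values;
\item[(b)] $\sigma_*^2<\sigma^2$ if $\|D\kappa\|>0$, the support of $\nu$ has at least $2L$ points, and $g_m(y)\propto\exp\{\eta_m(x)y\}$ with $\eta_1(x),\ldots,\eta_L(x)$ distinct.
\end{enumerate}
\end{corollary}

Part (a) agrees with the parameter count of \cite{ZLK} for contingency tables. It shows that no first-order gain is possible with a binary mediator and outcome, as in the simulations of \cite{source}. Section~\ref{sec:ex} shows that $\sigma^2/\sigma_*^2$ is unbounded in general.

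\section{Data-adaptive estimation strategies}

\subsection{An augmented estimator}

Let $\widehat\psi_0$ be the OS or TMLE estimator, $\widehat\varphi$ its estimated influence function, and $\widehat\sigma_0^2=\PP_n\widehat\varphi^2$. We use only the following property.

\begin{assumption}[Initial estimator]\label{a:init}
$\widehat\psi_0-\psi=\PP_n\varphi+o_P(n^{-1/2})$, $\PP_n(\widehat\varphi-\varphi)^2=o_P(1)$, and $0<\sigma<\infty$.
\end{assumption}

The expansion is the conclusion of the main result of \cite{source}. The second statement follows from their $L_2$ consistency and Donsker conditions \cite[Lemma 2.10.14]{VW}, or from Markov's inequality under cross-fitting.

We add to $\widehat\psi_0$ the control variate $\PP_n\{(Z-D\widehat w)\widehat u\}$, choosing $\widehat w$ from a working class $\cW$ and $\widehat u$ from a working class $\cU$.

\begin{assumption}[Working classes]\label{a:class}
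Both classes are convex, $0\in\cU$, and $0\le v\le\bar w$ for $v\in\cW$. The sets $\{Dv:v\in\cW\}$ and $\{(D+Z)u:u\in\cU\}$ are closed in $L_2(P)$. Their log bracketing numbers in $L_8(P)$ at scale $\varepsilon\le1$ are at most $c_0\varepsilon^{-\gamma}$, with $0<\gamma<2$. The class $\cU$ has an envelope $\bar u$ with $P\{(D+Z)\bar u^8\}\le c_0$.
\end{assumption}

This assumption does not say that the classes are correctly specified. For example, map all arguments into a cube and take H\"older balls of order greater than half its dimension. These satisfy the assumption for every $P$, with the same constants \cite[Theorem 2.7.1]{VW}. If $Y$ has eight moments, the members of $\cU$ may also be multiplied by $(1+y^2)^{1/2}$.

Algorithm~\ref{alg} first forms a confidence set for $w$ from a small pilot sample. It then retains the functions $u$ for which the control variate is nearly the same across that set. Among these it minimizes the estimated variance plus a penalty on the worst-case bias. The construction draws on empirical variance minimization \cite{RvdL}, minimax balancing \cite{HW} and maximization over a nuisance confidence set \cite{BB}. Below, $T$ ranges over indicators of lower orthants, and we set
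\[
n'=\lceil n/\log n\rceil,\qquad r_n=n^{-1/2}\log n,\qquad \lambda_n=\log(2+1/\delta_n).
\]
Here $\delta_n$ is a tolerance, and $\PP_{n'}$ is the empirical law of the first $n'$ observations. All suprema and selections are assumed measurable.

\begin{algorithm}[ht]
\caption{Augmentation with outcome-only records}\label{alg}
\begin{algorithmic}[1]
\Require Data; $\widehat\psi_0$ and $\widehat\varphi$; classes $\cW,\cU$; tolerance $\delta_n$
\State Form $\widehat\cW=\{v\in\cW:\sup_T|\PP_{n'}\{(Z-Dv)T(Y,X)\}|\le r_n\}$. If it is empty, return $\widehat\psi=\widehat\psi_0$ and $\widehat\sigma=\widehat\sigma_0$.
\State Using only the pilot sample, choose any $\widehat w\in\widehat\cW$. Put $\cH=\widehat\cW-\widehat w$ and
\[
\widehat\cU=\Bigl\{u\in\cU:\ \sup_T|\PP_{n'}\{DT(M,X)u\}|\le r_n,\ \ \sup_{h\in\cH}\PP_{n'}(Dh^2u^2)\le\delta_n^2\Bigr\}.
\]
\State With $\widehat V(u)=\PP_n\{\widehat\varphi+(Z-D\widehat w)u\}^2$, minimize the convex function
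\[
\widehat\Lambda(u)=\widehat V(u)+\lambda_n\sqrt n\,\sup_{h\in\cH}|\PP_n(Dhu)|
\]
over $\widehat\cU$ to within $1/n$, choosing a solution $\widehat u$ with $\widehat\Lambda(\widehat u)\le\widehat\Lambda(0)$.
\State \Return $\widehat\psi=\widehat\psi_0+\PP_n\{(Z-D\widehat w)\widehat u\}$ and $\widehat\sigma^2=\widehat V(\widehat u)$.
\end{algorithmic}
\end{algorithm}

\subsection{Asymptotic properties of the augmented estimator}

\begin{theorem}\label{thm:est}
Suppose that Assumptions~\ref{a:init} and~\ref{a:class} hold and that $n^{-1/8}\le\delta_n\to0$.
\begin{enumerate}
\item[(a)] In every sample, $\widehat\sigma\le\widehat\sigma_0$. Whether or not $w$ belongs to $\cW$ or is identified,
\begin{equation}\label{eq:clt}
\sqrt n\,(\widehat\psi-\psi)/\widehat\sigma\ \rightsquigarrow\ N(0,1).
\end{equation}
\item[(b)] The limit \eqref{eq:clt} also holds along every sequence of laws for which $\cW_P$ is nonempty, Assumption~\ref{a:init} holds, Assumption~\ref{a:class} holds with fixed constants, $\varphi^2$ is uniformly integrable and $\sigma$ is bounded away from zero.
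\item[(c)] Suppose that the conditions of Theorem~\ref{thm:eif} hold and $u_*\in\cU$. Then
\[
\omega(r)=\sup\Bigl\{\|D(v-w)u_*\|:\ v\in\cW,\ \sup_T|P\{(Z-Dv)T(Y,X)\}|\le r\Bigr\}
\]
tends to zero as $r\downarrow0$. If $\delta_n\ge3\omega(2r_n)$ for large $n$, then
\begin{equation}\label{eq:eff}
\widehat\psi-\psi=\PP_n\varphi_*+o_P(n^{-1/2}),\qquad \widehat\sigma^2=\sigma_*^2+o_P(1).
\end{equation}
Thus $\widehat\psi$ is regular and efficient in $\cP(\cW)$.
\item[(d)] Suppose that the conditions of Theorem~\ref{thm:eif} hold, $u_*\in\cU$ and $w$ is identified. Then \eqref{eq:eff} holds, with no condition on $\omega$, for the data-driven tolerance
\[
\delta_n^2=n^{-1/4}+\sup_{h\in\cH,\,u\in\cU}\PP_{n'}(Dh^2u^2).
\]
\end{enumerate}
\end{theorem}

With the H\"older classes described above, part (a) needs nothing beyond what justifies the Wald interval of \cite{source}. Part (b) gives uniform coverage, including along sequences where identification of $w$ weakens or disappears. Part (c) only asks that $\delta_n$ decrease slowly. For instance, $\delta_n=1/\log\log n$ gives both uniform coverage and efficiency at all laws with $\omega(r)=O(|\log r|^{-c})$ for some $c>0$, a range that includes severe ill-posedness. Part (d) removes even this condition when identification is assumed. We do not claim uniform coverage for the tolerance in (d).

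\begin{remark}\label{rem:dr}
At a fixed law, the proof shows that $\widehat\psi-\widehat\psi_0=O_P(n^{-1/2})$ whenever $\widehat\sigma_0=O_P(1)$, even if Assumption~\ref{a:init} fails. The double robustness of the initial estimator is therefore retained. Also, $u_*$ is linear in $\kappa$. When \eqref{eq:eff} holds for each $\zeta_{k,p}$, the vector of estimates is jointly efficient, and it can be used in the heterogeneity tests and summaries of \cite{source}.
\end{remark}

\subsection{Cross-fitting and the product rate}

One may prefer to estimate $w$ and $u_*$ by generic learning methods. By \eqref{eq:moment}, the mean of a control variate is
\begin{equation}\label{eq:bias}
P\{(Z-Dv)u\}=P\Bigl\{D(w-v)\int u\,dg\Bigr\}.
\end{equation}
Suppose that $\widehat w,\widehat u$ are cross-fitted over a fixed number of folds, and that
\[
\|(Z-D\widehat w)\widehat u-(Z-Dw)u_*\|=o_P(1),\qquad \|D(\widehat w-w)\|\,\Bigl\|D\int\widehat u\,dg\Bigr\|=o_P(n^{-1/2}).
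\]
Then Assumption~\ref{a:init}, \eqref{eq:bias} and Chebyshev's inequality within each fold give the expansion in \eqref{eq:eff}. If $\widehat u$ is obtained by plugging estimates into Corollary~\ref{cor:finite}, then $\int\widehat u\,dg=\int\widehat u\,d(g-\widehat g)$. The requirement thus concerns the product of the errors in $w$ and $g$.

To show that this product is unavoidable, we use the structure-agnostic formulation of \cite{BKW}: the analyst knows a reference law $P$ and the distance within which the truth lies. The observed-data law is determined by the triple $(P_B,g,w)$, where $P_B$ is the law of $B$ (Appendix~\ref{app:pre}). Let $\cP_n$ contain the laws whose triples $(P_B',g',w')$ satisfy, pointwise,
\[
|w'/w-1|\le\alpha_n,\qquad |dg'/dg-1|\le\beta_n,\qquad |dP_B'/dP_B-1|\le c_n.
\]
All three radii tend to zero, and tend to infinity when multiplied by $\sqrt n$. We also assume $\sqrt n\,c_n(\beta_n+c_n)\to0$, which makes the second-order remainder of \cite{source} negligible. The minimax risk is
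\[
\mathcal R_n=\inf_{\widetilde\psi}\ \sup_{P'\in\cP_n}n\,\E_{P'}\{\widetilde\psi-\psi(P')\}^2.
\]

\begin{theorem}\label{thm:rate}
Suppose that $P$ satisfies Assumptions~\ref{a:mar} and~\ref{a:pos}, that $w$ is identified in the unrestricted model, that the law of $\bC$ is nonatomic, and that $\sigma_*<\sigma$. Then
\[
\mathcal R_n\to\sigma_*^2\quad\text{if and only if}\quad\sqrt n\,\alpha_n\beta_n\to0.
\]
If $\sqrt n\,\alpha_n\beta_n\to\infty$, then $\mathcal R_n\to\sigma^2$.
\end{theorem}

A uniform improvement on \cite{source} therefore requires additional knowledge, such as accurate nuisance estimates or a restriction on the complexity of $w$.

\section{Examples}\label{sec:ex}

\paragraph{A binary mediator and a normal outcome}
Take one study, no covariates and constant $\rho,\tilde\rho_0,\tilde\rho_1$. Let $M\in\{-1,1\}$, with $\PP(M=1\mid a)=1/2$ and $\PP(M=1\mid a^*)=1/4$. Let $Y=\mu M+N$, where $\mu\neq0$ and $N$ is an independent standard normal variable. The indirect effect is $\psi=\mu/2$, and $w$ is constant and identified.

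With $p_a=\PP(D=1,A=a)$, we have $\kappa(Y-Q)=I(A=a)(MY-\mu)/(2p_a)$. The unconstrained minimizer in \eqref{eq:ustar} is
\[
\frac{I(A=a)\{Y\tanh(\mu Y)-\mu\}}{2p_a(1+w)}.
\]
It is even in $Y$ and has mean zero, so it is centred and equals $u_*$. Consequently,
\[
\sigma^2=P\varphi_0^2+\frac1{4p_a},\qquad
\sigma_*^2=P\varphi_0^2+\frac1{4p_a}\,\frac{1+w\,\Delta(\mu)}{1+w},
\]
where
\[
\Delta(\mu)=\E\{{\rm Var}(MY\mid Y,A=a)\mid A=a\}=e^{-\mu^2/2}\,\E\{N^2/\cosh(\mu N)\}\le e^{-\mu^2/2}.
\]
As $\tilde\rho_0\to0$, the term $P\varphi_0^2$ is unchanged, $p_a\to0$ and $w\to\infty$. Hence $\sigma^2/\sigma_*^2\to1/\Delta(\mu)\ge e^{\mu^2/2}$, which is unbounded in $\mu$.

\paragraph{A continuous mediator}
Allow arbitrary covariates. Let $M$ have a positive conditional density on $[0,1]$, and let $g(dy\mid m,x)\propto e^{-|y-m|}dy$ on $[-1,2]$. The operator $1-\partial^2$ maps $e^{-|\cdot|}$ to twice the point mass at zero. Applying it in $y$ shows that $w$ is identified. The equation for $w$ is nonetheless ill-posed, because its operator is compact for each $x$.

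Applying $1-\partial^2$ in $m$ shows that a centred $u$ vanishes for $y\in[0,1]$. Since $e^m$ and $e^{-m}$ are linearly independent, centring then means that $u$ has mean zero on each of $J_-=[-1,0)$ and $J_+=(1,2]$. Given $Y\in J_\pm$, the outcome is independent of $(M,X)$, with mean $y_\pm$, say. Therefore
\[
u_*=\sum_{\pm}\frac{\E\{Dw\kappa\,I(Y\in J_\pm)\mid X\}}{\E\{Dw(1+w)I(Y\in J_\pm)\mid X\}}\,(Y-y_\pm)\,I(Y\in J_\pm).
\]
For $\psi=\theta_{k,p}^{a,a^*}$, the function $\kappa$ is nonnegative and not identically zero, so $\sigma_*^2<\sigma^2$.

\section{Conclusion}

We have determined how much the outcomes of participants with a missing mediator contribute to a transported indirect effect, and shown how to use them without weakening the existing guarantees. The contribution can be arbitrarily large. For a categorical mediator, it vanishes when the outcome has no more levels than the mediator and all cells have positive probability.

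Full efficiency requires conditions on two nuisance functions that the original estimators do not involve, and Theorem~\ref{thm:rate} shows that some such conditions are needed for a uniform gain. Our coverage results are asymptotic. The numerical implementation of Algorithm~\ref{alg} and its finite-sample behaviour remain to be studied.

\appendix

\section{Parametrization of the observed-data law}\label{app:pre}

\paragraph{Triples}
A law $P_B$ determines the law of $X$ and the functions $\rho,f,\tilde\rho_0$. Given also $g$ and $v$, set $\tilde\rho_1=v\rho\tilde\rho_0/(1-\rho)$ in studies $1,\ldots,K$, and suppose that it lies in $[0,1]$. Draw $X$, then $R$ and $M$ independently given $X$. Next draw $Y\sim g$ and, independently of $Y$ given the rest, $\tilde R$ with $\PP(\tilde R=0\mid M,X,R)=\tilde\rho_R$. The result satisfies Assumption~\ref{a:mar} and has triple $(P_B,g,v)$. By Assumption~\ref{a:pos}, every uniformly small relative perturbation of $(P_B,g,w)$ arises in this way and again satisfies Assumption~\ref{a:pos}.

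Every $\xi\in L_2(P)$ can be written as
\begin{equation}\label{eq:dec}
\xi=\xi_0(B)+D\xi_1(Y,M,X)+Zu(Y,X),\qquad\xi_1\text{ centred}.
\end{equation}
Indeed, on $D=1$ take $\xi_0=\E(\xi\mid B)$, and on $D=0$ take the value of $\xi$ when $\tilde R=1$. Positivity makes each term square integrable. For a law $P'$ with triple $(P_B',g',w')$, equation \eqref{eq:moment} gives
\begin{equation}\label{eq:mean}
P'\xi=P_B'\Bigl\{\xi_0+D\int(\xi_1+w'u)\,dg'\Bigr\}.
\end{equation}
So the triple determines the law.

Put $J=(dP_B'/dP_B)(dg'/dg)$. The density $dP'/dP$ equals $J$ on $D=1$, and $\E(DJw'\mid Y,X)/\E(Dw\mid Y,X)$ on $Z=1$. On $R=\tilde R=1$ in studies $1,\ldots,K$, it equals
\[
\frac{(1-\rho)\,dP_B'/dP_B-\E(DJw'\mid X)}{\PP(R=\tilde R=1\mid X)}.
\]
Elsewhere it equals $dP_B'/dP_B$. The last denominator and $w$ are bounded away from zero. Hence relative perturbations of the triple of size $\varepsilon$ give $dP'/dP=1+O(\varepsilon)$ uniformly. Perturbations that are polynomial in a parameter, with bounded coefficients, give a density of the same kind.

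\paragraph{The remainder}
Let $\theta=\theta_{k,p}^{a,a^*}$, and let primes denote quantities under $P'$. Changing $Q$, $f$ and the target covariate law in turn gives
\begin{align*}
\theta'-\theta-P'\varphi={}&P'\{D(\kappa'-\kappa)(Q'-Q)\}\\
&+P'\Bigl\{I(A=a^*,S=p,R=0)\Bigl(\frac{W'}{P_0'}-\frac W{P_0}\Bigr)\int Q_k^a\,d(f'-f)\Bigr\}\\
&+(1-P_0'/P_0)\{\E'(b\mid S=0)-\theta\}.
\end{align*}
Suppose that $P_B$ and $g$ change by small relative amounts, at most $c$ and $\beta$. Then $\kappa$, $W$, $f$, $P_0$ and the target law change by relative amounts $O(c)$, while $|Q'-Q|\le\beta\int|y|\,dg$. By linearity,
\begin{equation}\label{eq:rem}
\psi(P')-\psi(P)=P'\varphi+O\{c(\beta+c)\}.
\end{equation}
In particular, $\psi$ has derivative $P(\varphi\ell)$ along any path with score $\ell$.

\section{Efficient influence function}\label{app:eif}

\subsection{Proof of Theorem~\ref{thm:eif}}

Let $s_B(B)$ be bounded with mean zero, and let $s_Y(Y,M,X)$ be bounded and centred. Consider the triples
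\begin{equation}\label{eq:path}
\bigl((1+ts_B)P_B,\ (1+ts_Y)g,\ v+th\bigr)
\end{equation}
in two cases. In the first, $v=w$ and $w\pm th\in\cW$ for small $t$. In the second, $h=0$ and $v=w+\varepsilon(v'-w)$, with $v'\in\cW_P$ and $\varepsilon>0$ small. In both cases $v\in\cW_P$, so the law at $t=0$ is $P$. By Appendix~\ref{app:pre}, these triples define paths. Differentiating \eqref{eq:mean} shows that their scores satisfy
\begin{equation}\label{eq:score}
P(\ell\xi)=P\{s_B(\xi_0+Dvu)\}+P\{Ds_Y(\xi_1+vu)\}+P(Dhu).
\end{equation}

Suppose that $\xi$ has mean zero and is orthogonal to all scores. Take $v=w$. Varying $h$ over a dense set shows that $u$ is centred. Then $\xi_1+wu$ is centred, and varying $s_Y$ gives $D(\xi_1+wu)=0$. Varying $s_B$ shows that $\xi_0$ is constant. Thus $\xi=\xi_0+(Z-Dw)u$, and $P\xi=0$ forces $\xi_0=0$. The second case of \eqref{eq:path} gives $D(\xi_1+vu)=0$ as well. Subtracting yields $D(v'-w)u=0$, so $u\in\cN$.

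Conversely, let $P_t$ be any path. Choose pattern odds $w_t\in\cW$ for $P_t$ and put $h_t=w_t-w$. For any $u$ with $\|Du\|<\infty$, restriction \eqref{eq:moment} under $P_t$ and under $P$ gives
\begin{equation}\label{eq:conv}
tP\{\ell_t(Z-Dw)u\}=P(Dh_tu)+tP(\ell_tDh_tu).
\end{equation}
The $h_t$ are uniformly bounded. Along some sequence $t\downarrow0$, they therefore converge weak-$*$ in $L_\infty$, under the law of complete records, to a function $h$. A closed convex set is weakly closed, so $w+h\in\cW$. Letting $t\to0$ in \eqref{eq:conv} gives $P(Dhu)=0$ for all $u$, so $w+h\in\cW_P$.

Now take $u\in\cN$. Centring gives $P(Dh_tu)=0$ for every $t$. Dividing \eqref{eq:conv} by $t$ and passing to the limit gives
\[
P\{\ell(Z-Dw)u\}=P(\ell Dhu)=0,
\]
by the last condition in \eqref{eq:N}. This proves (a).

By \eqref{eq:rem} and (a), the mean-zero gradients of $\psi$ are the functions $\varphi+(Z-Dw)u$ with $u\in\cN$. Using \eqref{eq:phi}, centring and $P(Zu^2)=P(Dwu^2)$, we obtain
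\begin{equation}\label{eq:var}
P\{\varphi+(Z-Dw)u\}^2=\sigma^2-2P\{Dw\kappa(Y-Q)u\}+P\{Dw(1+w)u^2\}.
\end{equation}
Completing the square shows that the unique minimizer is \eqref{eq:ustar}, and Pythagoras' theorem gives the minimum $\sigma_*^2$. The gradient of least norm is the efficient influence function. Its variance is a lower bound for the variance of the limit law of every regular estimator \cite[Theorem 25.20]{vdV}. This proves (b).\qed

\subsection{Proof of Corollary~\ref{cor:finite}}

For bounded $h$, the function $w+h$ solves \eqref{eq:moment} if and only if $\sum_md_mh_mg_m=0$ for almost all $x$. Where $\Gamma$ is invertible, the $g_m$ are linearly independent and this forces $h=0$. Where $\Gamma$ is singular, we can choose a measurable solution with $\max_m|h_m|=1$. Extend it by zero elsewhere, so that $w+\varepsilon h\in\cW_P$ for small $\varepsilon$. Since all $d_m$ and $g_m$ are positive, the condition $Dhu=0$ forces $u=0$ where $\Gamma$ is singular.

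At the remaining $x$, \eqref{eq:var} requires minimizing $\int(qu^2-2\chi u)\,d\nu$ subject to $\int\bm gu\,d\nu=0$. The solution is the residual of $\chi/q$ after projection in $L_2(q\,d\nu)$ onto the span of the $g_m/q$, which is the stated formula. It satisfies $\|Du\|<\infty$, because $\int\chi^2/q\,d\nu\le\E\{D\kappa^2(Y-Q)^2\mid x\}$ by the Cauchy--Schwarz inequality. It is nonzero exactly when $\chi$ lies outside the span of the $g_m$. This proves the criterion, and (a) follows by counting dimensions.

For (b), Rolle's theorem shows by induction that a function $\sum_{m=1}^L(a_m+a_m'y)e^{\eta_my}$, with distinct $\eta_m$ and coefficients not all zero, has at most $2L-1$ real zeros. The $2L$ functions $g_m$ and $yg_m$ are therefore linearly independent on the support of $\nu$. The coefficient of $yg_m$ in $\chi$ is $d_mw_m\kappa_m$. With positive probability, it is nonzero for some $m$.\qed

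\section{Proof of Theorem~\ref{thm:est}}

We allow $\delta_n\ge n^{-1/8}$ to depend on the pilot sample, provided that $\delta_n=o_P(1)$. Steps 1--4 hold both at a fixed law and along the sequences in (b).

\paragraph{Step 1: empirical process bounds}
Let $\mathcal F$ contain the functions
\[
(Z-Dv)T(Y,X),\quad DT(M,X)u,\quad (Z-Dv)^ju^j,\quad D(v-v')^ju^j\qquad(j=1,2),
\]
for $v,v'\in\cW$ and $u\in\cU$, together with their pairwise differences. Orthant indicators have polynomial bracketing numbers, uniformly in $P$. By H\"older's inequality and Assumption~\ref{a:class}, $\mathcal F$ has an envelope $F$ with $PF^4=O(1)$. Its log bracketing numbers in $L_2(P)$ are bounded by $\mathcal E(\varepsilon)=c_1\varepsilon^{-\gamma}$ for $\varepsilon\le1$, with $c_1\geq 1$.

We use two bracketing inequalities \cite[Lemma 19.34 and Corollary 19.35]{vdV}. The first bounds $\E\sup_{\mathcal F}|\G_n\xi|$ by a multiple of the entropy integral up to $\|F\|$, which is $O(1)$. The second states that
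\[
\E\sup_{\xi\in\mathcal F,\,\|\xi\|<\delta}|\G_n\xi|\lesssim\int_0^\delta\sqrt{\mathcal E(\varepsilon)}\,d\varepsilon+\sqrt n\,P\Bigl\{F\,I\Bigl(F>\frac{\sqrt n\,\delta}{\sqrt{\mathcal E(\delta)}}\Bigr)\Bigr\}.
\]
For $n^{-1/8}\le\delta\le1$, the right side is $O(\delta^{1-\gamma/2}+n^{-1}\delta^{-6})=O(\delta^{1-\gamma/2})$. Summing over dyadic $\delta$, with $c=(2-\gamma)/4$, gives
\begin{equation}\label{eq:mod}
\sup_{\delta\ge n^{-1/8}}\ \delta^{-c}\sup_{\xi\in\mathcal F,\,\|\xi\|\le\delta}|\G_n\xi|=O_P(1).
\end{equation}
Since $r_n\sqrt{n'}\to\infty$, the pilot event $\sup_{\mathcal F}|(\PP_{n'}-P)\xi|\le r_n$ has probability tending to one. We work on this event, with $n$ so large that $r_n\le n^{-1/4}/2$.

\paragraph{Step 2: the population criterion}
In Steps 2--4, assume that $\cW_P$ is nonempty and let $w$ denote any of its members. These steps use only \eqref{eq:moment} and $0\le w\le\bar w$. On the pilot event, $\cW_P\subset\widehat\cW$. Moreover, for $v\in\widehat\cW$, $h\in\cH$ and $u\in\widehat\cU$,
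\begin{equation}\label{eq:pilot}
\sup_T|P\{(Z-Dv)T\}|\le2r_n,\qquad\sup_T|P(DTu)|\le2r_n,\qquad\|Dhu\|\le2\delta_n.
\end{equation}
Put $\varphi_u=\varphi+(Z-Dw)u$, $V(u)=P\varphi_u^2$ and
\[
\Lambda(u)=V(u)+\lambda_n\sqrt n\sup_{h\in\cH}|P(Dhu)|.
\]
The function $\Lambda$ and the convex set $\widehat\cU$ depend only on the pilot sample.

By \eqref{eq:mod} and \eqref{eq:pilot}, the penalties in $\widehat\Lambda$ and $\Lambda$ differ by $O_P(\lambda_n\delta_n^c)=o_P(1)$, uniformly on $\widehat\cU$. Since $w-\widehat w\in\cH$, we also have
\[
\sup_{u\in\widehat\cU}\PP_n\{D(w-\widehat w)^2u^2\}\le4\delta_n^2+O_P(n^{-1/2})=o_P(1).
\]
Next, $\sup_{\cU}|(\PP_n-P)\varphi_u^2|=o_P(1)$. For the term $(Z-Dw)^2u^2$ this follows from Step 1, and for $\varphi^2$ from the weak law for uniformly integrable arrays. For each $\varepsilon>0$, the cross terms $\varphi(Z-Dw)u$ are covered by a bounded number of $L_1(P)$ brackets of size $\varepsilon$. Their endpoints can be taken below a multiple of $|\varphi|(D+Z)\bar u$ in absolute value, so the same weak law applies. Together with $\PP_n(\widehat\varphi-\varphi)^2=o_P(1)$ and the triangle inequality in $L_2(\PP_n)$, these bounds give
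\begin{equation}\label{eq:unif}
\sup_{\widehat\cU}|\widehat V-V|=o_P(1),\qquad\sup_{\widehat\cU}|\widehat\Lambda-\Lambda|=o_P(1).
\end{equation}

\paragraph{Step 3: linear expansion}
Let $u_n$ minimize $\Lambda$ over $\widehat\cU$ to within $1/n$, and choose it as a function of the pilot sample. The parallelogram law and convexity of the penalty give
\[
\tfrac12\|\varphi_{\widehat u}-\varphi_{u_n}\|^2\le\Lambda(\widehat u)+\Lambda(u_n)-2\Lambda\{(\widehat u+u_n)/2\}\le o_P(1),
\]
where the last step uses \eqref{eq:unif}. By \eqref{eq:mod}, $\G_n(\varphi_{\widehat u}-\varphi_{u_n})=o_P(1)$. Also, $\widehat\Lambda(\widehat u)\le\widehat\Lambda(0)=\widehat\sigma_0^2$, so
\begin{equation}\label{eq:pen}
\sqrt n\,|\PP_n\{D(w-\widehat w)\widehat u\}|\le\widehat\sigma_0^2/\lambda_n=o_P(1).
\end{equation}
Since $P\varphi_u=0$ for every $u\in\cU$, we conclude that
\begin{equation}\label{eq:lin}
\sqrt n(\widehat\psi-\psi)=\G_n\varphi_{u_n}+o_P(1),\qquad\widehat\sigma^2=V(u_n)+o_P(1).
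\end{equation}

\paragraph{Step 4: normality}
For every $u\in\cU$, the identities $Z\varphi=0$ and $P(Zu^2)=P(Dwu^2)$ yield
\begin{equation}\label{eq:lower}
V(u)=P\{(1-D)\varphi^2\}+P[D\{(\varphi-wu)^2+wu^2\}]\ge\frac{\sigma^2}{1+\bar w}.
\end{equation}
By Step 1, the pilot observations contribute $\sqrt{n'/n}\,\G_{n'}\varphi_{u_n}=o_P(1)$ to \eqref{eq:lin}. Given the pilot sample, the other summands are independent with mean zero and variance $V(u_n)$. Their squares are bounded by the uniformly integrable function $2\varphi^2+2(1+\bar w)^2(D+Z)\bar u^2$. Lindeberg's theorem, applied conditionally, gives \eqref{eq:clt}. This proves (b).

\paragraph{Step 5: part (a)}
If $\widehat\cW$ is nonempty, then $\widehat\sigma^2\le\widehat\Lambda(\widehat u)\le\widehat\sigma_0^2$. Otherwise $\widehat\sigma=\widehat\sigma_0$. It remains to prove \eqref{eq:clt} at a fixed $P$ for which $\cW_P$ is empty. Both working classes are closed and totally bounded, hence compact. Orthants determine finite signed measures, so the continuous function $v\mapsto\sup_T|P\{(Z-Dv)T\}|$ has a positive minimum on $\cW$. Thus $\widehat\cW$ is empty with probability tending to one, and \eqref{eq:clt} follows from Assumption~\ref{a:init}. This argument, Step 1 and \eqref{eq:pen} also give the first claim of Remark~\ref{rem:dr}.

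\paragraph{Step 6: parts (c) and (d)}
Now let $w$ be the true pattern odds. Take any $v_j\in\cW$ with $\sup_T|P\{(Z-Dv_j)T\}|\to0$. By compactness, every subsequence has a further subsequence converging to some $v\in\cW_P$. Since $D(v-w)u_*=0$, dominated convergence gives $\|D(v_j-w)u_*\|\to0$. Hence $\omega(r)\to0$.

On the pilot event, $u_*$ satisfies the first constraint in $\widehat\cU$ because it is centred. By \eqref{eq:pilot}, it also satisfies
\[
\sup_{h\in\cH}\PP_{n'}(Dh^2u_*^2)\le4\omega(2r_n)^2+r_n\le\delta_n^2.
\]
So $u_*\in\widehat\cU$, and centring gives $\Lambda(u_*)=\sigma_*^2$. It follows that
\[
V(u_n)\le\sigma_*^2+1/n,\qquad\sup_T|P(DTu_n)|\le2r_n,\qquad\sup_{v\in\cW_P}\|D(v-w)u_n\|\le4\delta_n.
\]
Consider any deterministic sequence in $\cU$ satisfying these three inequalities with vanishing tolerances. Each of its limit points belongs to $\cN$ and has $V\le\sigma_*^2$, so it equals $u_*$. By compactness of $\cU$, we get $\|\varphi_{u_n}-\varphi_*\|=o_P(1)$. Now \eqref{eq:mod} and \eqref{eq:lin} give \eqref{eq:eff}. Regularity follows from Le Cam's third lemma, since $\varphi_*$ is a gradient.

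For (d), define $\bar\omega$ as $\omega$ with the envelope $\bar u$ in place of $u_*$. Since $\cW_P=\{w\}$, the same compactness argument gives $\bar\omega(r)\to0$. On the pilot event,
\[
\delta_n^2\le n^{-1/4}+4\bar\omega(2r_n)^2+r_n\to0.
\]
The second constraint in $\widehat\cU$ now holds for every $u\in\cU$. Thus $u_*\in\widehat\cU$, and the rest of the proof is unchanged.\qed

\section{Proof of Theorem~\ref{thm:rate}}

\paragraph{Upper bounds}
By Appendix~\ref{app:pre}, $dP'/dP\to1$ uniformly over $\cP_n$. By \eqref{eq:rem}, the estimator $\psi(P)+\PP_n\varphi$ has bias $o(n^{-1/2})$ uniformly. Hence $\limsup\mathcal R_n\le\sigma^2$. By \eqref{eq:bias} under $P'$, replacing $\varphi$ with $\varphi_*$ adds the bias
\[
P'\Bigl\{D(w'-w)\int u_*\,d(g'-g)\Bigr\}=O(\alpha_n\beta_n).
\]
Thus $\limsup\mathcal R_n\le\sigma_*^2$ if $\sqrt n\,\alpha_n\beta_n\to0$.

\paragraph{An enlarged family}
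We use oscillating perturbations, in the spirit of \cite{RB,RR}. Fix a path $P_t$ of the form \eqref{eq:path}, with $v=w$ and score $\ell_1$; it is defined for small $t$ of either sign. Fix also a bounded centred function $s$. For a function $\varsigma(\bC)$ with values $\pm1$, let $P_{t,\tau}^\varsigma$ have the triple
\[
\Bigl((1+ts_B)P_B,\ \ \bigl(1+ts_Y+2\varsigma\tau s/\alpha_n\bigr)g,\ \ w+th+\varsigma\alpha_nw/2\Bigr).
\]
For large $n$, this law belongs to $\cP_n$ whenever $|t|\le H/\sqrt n$ and $|\tau|\le H'/\sqrt n$, where $H,H'$ are fixed and
\begin{equation}\label{eq:H}
4H'\|s\|_\infty\le\sqrt n\,\alpha_n\beta_n.
\end{equation}

Let $\bar P_{t,\tau}$ be the average of the two laws with constant $\varsigma$. By \eqref{eq:mean}, for $\xi$ as in \eqref{eq:dec},
\[
\bar P_{t,\tau}\,\xi=P_t\xi+\tau P\{D(1+ts_B)wsu\}.
\]
This family does not depend on $n$, and its density is polynomial in $(t,\tau)$ with bounded coefficients. Its score $\ell_2$ in $\tau$ at the origin satisfies $P(\ell_2\xi)=P(Dwsu)$. In particular,
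\begin{equation}\label{eq:l2}
P(\ell_2\varphi)=0,\qquad P(\ell_2\varphi_*)=P(Dwsu_*).
\end{equation}

Since the law of $\bC$ is nonatomic, there are functions $\varsigma_1(\bC),\varsigma_2(\bC),\ldots$ that are independent symmetric signs under $P$. They are bounded and orthonormal, so they converge weak-$*$ to zero. Fix $n,t,\tau$. The construction acts separately at each value of $\bC$, so the density of $P_{t,\tau}^{\varsigma_j}$ equals that of $\bar P_{t,\tau}$ plus $\varsigma_j$ times a fixed bounded function. These densities converge weak-$*$ as $j\to\infty$. So do their $n$-fold products, because product functions span a dense subspace of $L_1(P^n)$. Moreover, $\psi$ is linear in $g$ for fixed $P_B$, so $\psi(P_{t,\tau}^{\varsigma_j})\to\psi(P_t)$. Truncating the loss, letting $j\to\infty$ and then removing the truncation gives, for every estimator,
\[
\E_{\bar P_{t,\tau}}\{\widetilde\psi-\psi(P_t)\}^2\le\sup_{P'\in\cP_n}\E_{P'}\{\widetilde\psi-\psi(P')\}^2.
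\]

\paragraph{Lower bounds}
We apply the van Trees inequality \cite{GL}. Consider a smooth parametric family with information matrix $\mathcal I$, and a smooth prior $\Pi$ that vanishes on the boundary of its support and has information matrix $\mathcal I_\Pi$. For every direction $\bm e$, the Bayes risk for estimating $\psi$ is at least
\[
\frac{\bigl(\int\bm e^\top\nabla\psi\,d\Pi\bigr)^2}{n\int\bm e^\top\mathcal I\bm e\,d\Pi+\bm e^\top\mathcal I_\Pi\bm e}.
\]
Give $t$ and $\tau$ independent cosine-squared priors on the intervals above. Their informations are $n\pi^2/H^2$ and $n\pi^2/H'^2$. Take $\bm e=(1,\eta)$, let $n\to\infty$ and then $H\to\infty$. Along any subsequence on which \eqref{eq:H} holds,
\begin{equation}\label{eq:vt}
\liminf\mathcal R_n\ge\frac{\{P(\varphi\ell_1)\}^2}{\|\ell_1+\eta\ell_2\|^2+\eta^2\pi^2/H'^2}.
\end{equation}
The scores $\ell_1$ form a linear space. Since $w$ is identified, Appendix~\ref{app:eif} shows that its orthogonal complement among mean-zero functions is $\{(Z-Dw)u:u\in\cN\}$. Its closure therefore contains $\varphi_*$. Note that $\sigma_*>0$ by \eqref{eq:lower}.

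First take $s=0$, $\eta=0$ and $\ell_1\to\varphi_*$. This gives $\liminf\mathcal R_n\ge\sigma_*^2$ in all cases. With the upper bound, it proves sufficiency of the product rate.

Next suppose that $\sqrt n\,\alpha_n\beta_n$ is bounded away from zero along a subsequence. Since $u_*$ is centred and nonzero, we can choose $s$ with $P(Dwsu_*)\ne0$, and then $H'>0$ satisfying \eqref{eq:H}. As $\ell_1\to\varphi_*$, the numerator of \eqref{eq:vt} tends to $\sigma_*^4$. By \eqref{eq:l2}, the denominator tends to
\[
\sigma_*^2+2\eta P(Dwsu_*)+\eta^2\bigl(\|\ell_2\|^2+\pi^2/H'^2\bigr).
\]
This is less than $\sigma_*^2$ for small $\eta$ of the appropriate sign. Hence $\liminf\mathcal R_n>\sigma_*^2$ along the subsequence, which proves necessity.

Finally, if $\sqrt n\,\alpha_n\beta_n\to\infty$, we may take $\eta=1$ and let $H'\to\infty$. A mean-zero function orthogonal to all sums $\ell_1+\ell_2$ has the form $(Z-Dw)u$, with $u$ centred and $P(Dwsu)=0$ for every bounded centred $s$. This forces $u=0$. These sums, which form a linear space, are therefore dense among mean-zero functions. Let $\ell_1+\ell_2\to\varphi$. By \eqref{eq:l2}, the right side of \eqref{eq:vt} tends to $\sigma^2$, which matches the upper bound.\qed

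\end{document}
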